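# Randomized Robust Bidding in First-Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Cheng, Feng, and Zhou learn deterministic first-price bids that maximize worst-case reward over a Kullback–Leibler (KL) ball of radius $\rho$. We ask what changes when the bidder may randomize. We find the optimal policy explicitly for every competing-bid distribution. It is a water-filling rule that never bids below the nominal optimal bid. When no deterministic policy guarantees more than $\delta$, randomization guarantees at most $(\frac12+o(1))\delta\log^2(1/\delta)$, and this is sharp. With $T$ censored observations, of which a fraction $\varepsilon_0$ are zero bids, the minimax sub-optimality gap has order $\min\{n^{-1/2},\rho^{-1/6}n^{-2/3}\}$, where $n=\varepsilon_0T$. This requires zero-reward mass and robust value bounded away from zero, but no smoothness, margin, or policy-class condition. Finally, the rate $T^{-2/3}$ is attainable without exploration, for example from the logs of a nominally optimal bidder.

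## 1 Introduction

Display advertising is now sold largely through first-price auctions. A bidder's profit there depends on her forecast of the competition, and the market may move between the collection of her data and the deployment of her policy.

Zhang et al. [1] address this by maximizing worst-case reward over a KL ball around the nominal joint law of the context and the highest competing bid. From censored transaction prices they learn a deterministic policy. Its sub-optimality gap is $O(1/(\varepsilon_0\sqrt T))$ when the context distribution is known. Otherwise there is a further term $O(\sqrt{(d+1)/T})$ for a class of pseudo-dimension $d$. Both bounds require the baseline policy to bid zero with probability at least $\varepsilon_0$.

This objective is a zero-sum game in which the bidder is confined to pure strategies. The worst-case law exploits the restriction by moving mass from below her bid to above it. We therefore ask: *how should she bid if she has a private coin, and what is the coin worth, in reward and in data?*

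**Main Contributions.** We keep the model, feedback, and ambiguity set of [1].

- Theorem 1 gives the optimal randomized policy.
- Theorem 2 shows that deterministic bidding is strictly sub-optimal against smooth competition, and determines its worst-case loss with the sharp leading constant.
- Theorems 3 and 4 identify the minimax gap jointly in $T$, $\varepsilon_0$, and $\rho$. For fixed $\rho>0$ it has order $(\varepsilon_0T)^{-2/3}$, whether or not the context distribution is known. Neither the nominal problem nor the deterministic robust problem admits a rate better than $(\varepsilon_0T)^{-1/2}$.
- Theorem 5 replaces coverage of the zero bid by coverage of the nominal optimal bid.

Our benchmark is the best of all policies, so the upper bounds hold against every class in [1] at once. Unlike the bounds of [1], ours are in expectation, allow an output outside the class, and have constants that depend on a lower bound for the robust value.

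**Related work.** *Robust bidding.* Qu et al. [2] compute a deterministic KL-robust bid. Under log-concavity, they show that ambiguity about competitors raises it. Theorem 1(iii) is a counterpart for randomized bids and arbitrary distributions. Mixed bids appear in prior-independent regret minimization [3] and in equilibria of max–min bidders [4]. These papers do not give learning rates.

*Randomization under ambiguity.* That randomization can help is well known [5, 6]. For a constant value, our problem is equivalent to robust pricing. There, Chen et al. [7] prove a minimax theorem for convex ambiguity sets, and explicit solutions are known for moment and Wasserstein sets [7, 8]. Our formula combines Koopman's logarithmic allocation rule [9] with Grenander's concave majorant [10], parametrized through Groeneboom's inverse process [11].

*Fast rates and coverage.* The standard rate in robust policy learning is $T^{-1/2}$ [1, 12]. Faster rates are known under a margin condition [13], for regularized policies [14], and for nominal bidding with full feedback, a finite bid grid, and conditions on the value density [15]. We use the classical combination of curvature and monotonicity [16], in the offset form of [17]. Han et al. [18] exploit the fact that a low bid reveals the outcomes of all higher bids. Our rule in Section 5 is a pessimistic relative of their elimination procedure, and its guarantee is a form of single-policy coverage [19].

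## 2 Model and Dual Reformulation

### 2.1 Model Setup

Contexts $x_t\sim Q$ and highest competing bids $m_t\sim P$ on $[0,1]$ are i.i.d. and mutually independent. Let $G$ be the CDF of $P$, and let $J=Q\times P$. The value $v=v(x)\in[0,1]$ is known. A baseline policy submits bids $b_t=\pi_0(x_t)$, whose CDF is $H$. The learner sees $(x_t,b_t,y_t)$ for $t\le T$, where $y_t=\max\{b_t,m_t\}$ and $T\ge3$. She knows neither $Q$ nor $P$.

**Policies and Rewards.** A policy $\sigma$ assigns to each context a distribution of bids on $[0,v(x)]$. Its reward and robust value are

$$r_\sigma(x,m):=\int (v(x)-b)\mathbf 1_{b\ge m}\,\sigma(db\mid x),\qquad V(\sigma):=\inf_{D_{\rm KL}(J'\|J)\le\rho}\mathbb E_{J'}r_\sigma .$$

As in [1], $J'$ may correlate $m$ with $x$. It cannot correlate $m$ with the bidder's coin. We take $\rho>0$ unless stated otherwise.

Let $V^*$ and $V^{\det}$ be the suprema of $V$ over all policies and over all deterministic policies. The sub-optimality gap is $R_{\rm DRO}(\sigma):=V^*-V(\sigma)$. The nominal optimal profit is $u(x):=\max_{0\le b\le v}(v-b)G(b)$, and $\beta(x)$ denotes the largest maximizer.

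**Assumption 1.** *$\mathbb P_J(m\ge v(x))\ge\kappa>0$.*

**Assumption 2.** *$V^*\ge\gamma>0$.*

**Remark 1.** Assumption 1 is [1, Assumption 2] for the class of all policies. Assumption 2 quantifies non-triviality, since every policy is optimal when $V^*=0$. Throughout, $C$ denotes a constant that depends only on $\kappa$ and $\gamma$ and may change between lines. We do not optimize this dependence.

### 2.2 Strong Duality and the Optimal Policy

**Lemma 1** (Strong Duality, [20, Theorems 1–2])**.** *For every policy,*

$$V(\sigma)=\sup_{\theta>0}\Phi(\theta,\sigma),\qquad \Phi(\theta,\sigma):=\frac{-\log\mathbb E_Je^{-\theta r_\sigma}-\rho}{\theta}.$$

Here $\theta=1/\alpha$ in the notation of [1]. For fixed $\theta$, the maximization over $\sigma$ separates across contexts. Fix a context, and for a penalty $\tau>0$ define

$$A(\tau):=\Big[\sup_{0\le b<v}\Big\{G(b)-\frac{\tau}{v-b}\Big\}\Big]_+ .\tag{1}$$

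For $\tau\le u$, let $b(\tau)$ be the largest maximizer in (1), and put $w(\tau):=1/(v-b(\tau))$. Define the water level $\lambda\in(0,u)$ by

$$\int_\lambda^u\frac{w(\tau)}{\tau}\,d\tau=\theta .\tag{2}$$

The *water-filling policy* $\sigma_\theta$ draws $\tau\in[\lambda,u]$ with density $w(\tau)/(\theta\tau)$ and bids $b(\tau)$. If $u=0$, it bids $\beta=v$.

**Theorem 1** (Optimal Policy)**.** *For every $G$, every context, and every $\theta>0$:*

*(i) $\sigma_\theta$ maximizes $\mathbb E_P[1-e^{-\theta r_\sigma}]$, and the maximum is*

$$D(\theta)=\inf_{\ell>0}\Big\{\ell\theta+\ell\int_\ell^\infty\frac{A(\tau)}{\tau^2}\,d\tau\Big\}.\tag{3}$$

*Consequently, $V^*=\sup_\theta\Phi(\theta,\sigma_\theta)$.*

*(ii) If $u>0$ and $m<v$, then $\theta r_{\sigma_\theta}(m)=[\log(g/\lambda)]_+$. Here $g$ is the left slope at $1/(v-m)$ of the least concave majorant of $w\mapsto G(v-1/w)$ on $[0,\infty)$.*

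*(iii) Every bid of $\sigma_\theta$ is at least $\beta$.*

For example, let $G(b)=b$. The nominal bid is $v/2$, and $w(\tau)=\tau^{-1/2}$. The robust bidder draws her reciprocal margin $1/(v-b)$ uniformly from $[2/v,\,2/v+\theta/2]$.

### 2.3 Quadratic Growth

Theorem 1 applies to any joint law of $(x,m)$ once $G$ is replaced by the conditional CDF. The next lemma also holds in that generality.

**Lemma 2** (Quadratic Growth)**.** *Let $J$ be any joint law satisfying Assumptions 1 and 2, and put $I(\kappa,\gamma):=[\sqrt{8\rho},\,\gamma^{-1}\sqrt{2\rho/\kappa}]$.*

*(i) We have $\rho\le\log(1/\kappa)$, and $\Phi$ has a maximizer $(\theta^*,\sigma^*)$ with $\sigma^*=\sigma_{\theta^*}$.*

*(ii) If $V(\sigma)\ge\gamma$, then $\Phi(\cdot,\sigma)$ attains its maximum, and all maximizers lie in $I(\kappa,\gamma)$.*

*(iii) Let $r^*=r_{\sigma^*}$, and let $\|\cdot\|$ be the $L_2(J)$ norm. For all $\sigma$ and all $\theta\in I(\kappa/2,\gamma/2)$,*

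$$\sqrt\rho\,\|r_\sigma-r^*\|^2+(\theta-\theta^*)^2\le C\,[V^*-\Phi(\theta,\sigma)].\tag{4}$$

*Moreover, every $\sigma$ satisfies*

$$\sqrt\rho\,\|r_\sigma-r^*\|^2\le C\,R_{\rm DRO}(\sigma).\tag{5}$$

## 3 The Value of Randomization

We first compare the two kinds of policy when the nominal model is known.

**Theorem 2** (Price of Determinism)**.** *Fix $\rho>0$.*

*(i) Suppose Assumptions 1 and 2 hold, $G(0)=0$, and $G$ is differentiable on $(0,1)$. Then $V^{\det}<V^*$.*

*(ii) As $\delta\downarrow0$, with the supremum taken over all models $(Q,v,P)$,*

$$\sup\{V^*:V^{\det}\le\delta\}=\Big(\frac12+o(1)\Big)\,\delta\log^2\frac1\delta .$$

Thus $V^*/V^{\det}$ is unbounded for every positive radius, although it equals one at $\rho=0$. The leading constant does not depend on $\rho$.

*Proof Sketch.* Part (i) follows from (5), because a deterministic reward takes only two values at each context. For (ii), constant-margin policies constrain the tail of $(v-m)_+$, which bounds the value even of a bidder who sees $m$. A market with one rare competing bid for each of $\Theta(\log(1/\delta))$ values attains this bound. See Appendix B.

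## 4 The Exploring Case

In this section the baseline satisfies $H(0)\ge\varepsilon_0$, as in [1].

### 4.1 Learning Rule

For use in Section 5, we allow a *floor* $c(x)\in[0,v(x)]$. If $b_t\le c(x)$, then $\max\{y_t,c(x)\}=\max\{m_t,c(x)\}$. These rounds therefore give an i.i.d. sample of the competing bid rounded up to the floor. Choose disjoint sets $S_1,S_2,S_3$ of $\lfloor T/3\rfloor$ rounds each. The set $S_1$ is reserved for choosing the floor.

**Algorithm 1** Water-Filling Robust Bidding Policy

1. **Input:** the log, the radius $\rho$, and a floor $c$.
2. For each $x$, let $\hat P_x$ be the empirical law of $\max\{y_t,c(x)\}$ over $t\in S_2$ with $b_t\le c(x)$. Use the point mass at $1$ if there is no such round.
3. Let $\hat\sigma_\theta(\cdot\mid x)$ and $\hat D_x(\theta)$ be the policy and the maximum in Theorem 1 for $\hat P_x$.
4. Let $\hat\theta$ maximize $\theta^{-1}\big[-\log\big(1-|S_3|^{-1}\sum_{t\in S_3}\hat D_{x_t}(\theta)\big)-\rho\big]$. Take $\hat\theta=1$ if there is no maximizer.
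5. **Return** $\hat\sigma=\hat\sigma_{\hat\theta}$.

By Theorem 1(ii), step 3 amounts to computing the Grenander estimator of the reciprocal margins.

### 4.2 Sub-optimality Bound

Define

$$\psi_\rho(n):=\min\{1,\ n^{-1/2},\ \rho^{-1/6}n^{-2/3}\}.$$

**Lemma 3** (Fixed-Floor Reduction)**.** *Let $c$ be independent of the rounds in $S_2\cup S_3$, and condition on it. Let $\mathcal L(c)$ be the decrease in $V^*$ when $J$ is replaced by the law of $(x,\max\{m,c(x)\})$. Under Assumptions 1 and 2,*

$$\mathbb E\,R_{\rm DRO}(\hat\sigma)\le C\,\mathcal L(c)+C\,\mathbb E_{x\sim Q}\,\psi_\rho\big(TH(c(x))\big).$$

Since $\mathcal L(0)=0$, the next theorem is immediate.

**Theorem 3** (Exploring-Case Sub-optimality Bound)**.** *Suppose Assumptions 1 and 2 hold and $H(0)\ge\varepsilon_0$. Algorithm 1 with $c\equiv0$ satisfies*

$$\mathbb E\,R_{\rm DRO}(\hat\sigma)\le C\,\psi_\rho(\varepsilon_0T).$$

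**Theorem 4** (Lower Bounds)**.** *Fix $\rho_0>0$, and set $\kappa=e^{-2\rho_0}/9$ and $\gamma=1/4$. Let $0\le\rho\le\rho_0$ and $n=\varepsilon_0T\ge1$. There are $Q,v,\pi_0$ with $H(0)=\varepsilon_0$, all known to the learner, for which the following hold.*

*(i) For every learner, some $P$ satisfying Assumptions 1 and 2 has $\mathbb E\,R_{\rm DRO}(\hat\sigma)\ge\psi_\rho(n)/C$.*

*(ii) For every learner that returns a deterministic policy $\hat\pi$, some such $P$ has $V^{\det}-\mathbb E\,V(\hat\pi)\ge n^{-1/2}/C$.*

The robust problem thus becomes statistically easier than the nominal one once $\rho\gg1/n$. Part (ii) shows that this gain is unavailable to deterministic learners, even against their weaker benchmark.

*Proof Sketch.* Rewards are monotone in $m$, so the sampling error between two rewards at distance $d$ has order $\sqrt{d/n}$. Lemma 2 charges $\sqrt\rho\,d^2$ for that distance, and balancing the two gives $\rho^{-1/6}n^{-2/3}$. The lower bound perturbs a distribution under which a whole interval of bids is nominally optimal. See Appendix C.

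## 5 The Non-exploring Case

Zero bids usually forfeit the auction, and a baseline may never place one. By Theorem 1(iii), any floor $c\le\beta$ has $\mathcal L(c)=0$, so only rounds with $b_t\le\beta(x)$ are needed. The difficulty is that $\beta$ is unknown, and nominal profit can be optimized only to accuracy $T^{-1/2}$. We show that the resulting error in the floor has a second-order effect on the robust value.

### 5.1 Learning Rule

Let $N(b)$ count the rounds $t\in S_1$ with $b_t\le b$, and let $\hat P^b$ be the empirical law of $y_t$ over those rounds.

**Algorithm 2** Robust Bidding with a Learned Floor

1. For a context with value $v$, *reject* $c\in[0,v]$ if some $b<c$ with $N(b)\ge1$ satisfies
$$\sqrt{(1-p)\hat P^b([0,b])}-\sqrt{p\,\hat P^b((b,c])}>\sqrt{\frac{32\log(3T)}{N(b)}},\qquad p:=\frac{v-c}{v-b}.\tag{6}$$
2. Let $c(x)$ be the supremum of the bids that are not rejected.
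3. **Return** the output of Algorithm 1 with this floor.

### 5.2 Sub-optimality Bound

**Theorem 5** (Non-exploring-Case Sub-optimality Bound)**.** *Let $n_x:=TH(\beta(x))$. Under Assumptions 1 and 2, for every baseline, Algorithm 2 satisfies*

$$\mathbb E\,R_{\rm DRO}(\hat\sigma)\le C\,\mathbb E_{x\sim Q}\Big[\psi_\rho(n_x)+\min\Big\{1,\frac{\log^2(3T)}{\sqrt\rho\,n_x}\Big\}\Big].$$

*In particular, suppose that $H(b)\ge\varepsilon\,Q(\beta(x)\le b)$ for all $b$. Then*

$$\mathbb E\,R_{\rm DRO}(\hat\sigma)\le C\Big[\psi_\rho(\varepsilon T)+\frac{\log^3(3T)}{\sqrt\rho\,\varepsilon T}\Big].$$

**Remark 2.** The last condition holds with $\varepsilon=\varepsilon_0$ under the coverage assumption of [1]. It holds with $\varepsilon=1$ whenever $\pi_0\le\beta$, which includes every nominally optimal baseline. For fixed $\rho$, such logs give the same rate $T^{-2/3}$ as uncensored data. The algorithm does not need to know $\varepsilon$.

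*Proof Sketch.* With high probability, $\beta$ is not rejected, so the floor has at least the coverage of $\beta$. Inserting the inequalities satisfied by an unrejected bid into (3) shows that the floor costs $O(\log^2T/n_x)$ in $D$. See Appendix D.

## 6 Conclusion

Allowing randomized bids gives the KL-robust bidding problem an explicit solution and can raise its value by an unbounded factor. It also improves the minimax rate from $T^{-1/2}$ to $T^{-2/3}$, and this rate does not require zero bids in the log. The sharp dependence on $\kappa$ and $\gamma$ remains open, as does the need for the lower-order logarithms in Theorem 5.

## A Proofs in Section 2

### A.1 Proof of Theorem 1

If $u=0$, all rewards vanish almost surely and $A\equiv0$, so the claims hold. Let $u>0$.

The objective in (1) is upper semicontinuous and tends to $-\infty$ as $b\uparrow v$, so $b(\tau)$ exists. Its maximum is nonnegative for $\tau\le u$. Hence $1\le w(\tau)\le1/\tau$, and (2) has a unique solution. At $\tau=u$ the maximizers are the nominal optimal bids, so $b(u)=\beta$. Adding the optimality inequalities for two penalties shows that $b(\cdot)$ is nonincreasing. This proves (iii).

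Let $\bar g(m):=\sup\{\tau\in[\lambda,u]:b(\tau)\ge m\}$, with $\bar g(m)=\lambda$ if the set is empty. The reward $r$ of $\sigma_\theta$ satisfies

$$\theta r(m)=\int_\lambda^u\mathbf 1_{b(\tau)\ge m}\frac{d\tau}\tau=\log\frac{\bar g(m)}\lambda,\qquad e^{-\theta r(m)}=\frac\lambda u+\lambda\int_\lambda^u\mathbf 1_{b(\tau)<m}\frac{d\tau}{\tau^2}.$$

Since $w(\tau)$ is the largest maximizer of $G(v-1/w)-\tau w$, we have $w(\tau)\ge w$ exactly when the left slope of the majorant at $w$ is at least $\tau$. This proves (ii).

The function $A$ is convex, vanishes on $[u,\infty)$, and satisfies $A'=-w$ almost everywhere on $(0,u)$. Thus $G(b(\tau))/\tau^2=-(A(\tau)/\tau)'$ almost everywhere. For every $b\in[0,1]$,

$$\mathbb E[e^{-\theta r}\mathbf 1_{m\le b}]=\frac{\lambda G(b)}u+\lambda\int_{\bar g(b)}^u\frac{G(b)-G(b(\tau))}{\tau^2}\,d\tau=\lambda\,\frac{G(b)-A(\bar g(b))}{\bar g(b)}.\tag{7}$$

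For $b<v$, definition (1) bounds this by $\lambda/(v-b)$, with equality if $b$ is a maximizer at penalty $\bar g(b)$. Equality holds for $b=b(\tau_0)$ with $\tau_0\in[\lambda,u]$, because $b(\tau)=b$ on $[\tau_0,\bar g(b))$ and $A$ is continuous. Consequently, every policy satisfies

$$\mathbb E[e^{-\theta r}r_\sigma]\le\lambda=\mathbb E[e^{-\theta r}r].\tag{8}$$

Optimality follows from $e^{-\theta r_\sigma}\ge e^{-\theta r}[1-\theta(r_\sigma-r)]$.

Taking $b=1$ in (7) gives $D(\theta)=A(\lambda)$. Set $w=0$ above $u$. By integration by parts, the expression in (3) equals $A(\ell)+\ell[\theta-\int_\ell^\infty w(\tau)\,d\tau/\tau]$. Its derivative is the term in square brackets, which is nondecreasing and vanishes at $\ell=\lambda$. This proves (3). □

### A.2 Proof of Lemma 2

**Part (i).** Every policy has $\Lambda(\theta):=-\log\mathbb Ee^{-\theta r_\sigma}\le\min\{\theta,\log(1/\kappa)\}$. Since $V^*>0$, it follows that $\rho\le\log(1/\kappa)$. Uniformly in $\sigma$, $\Phi$ tends to $-\infty$ as $\theta\downarrow0$ and has nonpositive upper limit as $\theta\to\infty$. Both $\Phi(\cdot,\sigma)$ and $\sup_\sigma\Phi(\cdot,\sigma)$ are continuous, because each $\Lambda$ is 1-Lipschitz. Hence positive suprema are attained.

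**Part (ii).** Let $Z=\{m\ge v(x)\}$. If $s\ge0$ vanishes on $Z$, the tilted law proportional to $e^{-s}\,dJ$ gives $Z$ mass at least $\kappa$. Under this law, Cauchy–Schwarz gives

$$\operatorname{Var}(h)\ge\kappa\,\mathbb Eh^2\quad\text{for every $h$ vanishing on $Z$.}\tag{9}$$

At a maximizer $\theta$, the first-order condition gives $\Lambda'(\theta)=V(\sigma)\ge\gamma$ and

$$\rho=\Lambda(\theta)-\theta\Lambda'(\theta)=\int_0^\theta y\operatorname{Var}_y(r_\sigma)\,dy,$$

where the variance is under the tilt $s=yr_\sigma$. This variance is at most $1/4$. By (9) and concavity of $\Lambda$, it is at least $\kappa\Lambda'(y)^2\ge\kappa\gamma^2$. Thus $\kappa\gamma^2\theta^2/2\le\rho\le\theta^2/8$.

**Part (iii).** Put $s=\theta r_\sigma$, $s^*=\theta^*r^*$, $R=V^*-\Phi(\theta,\sigma)$, and $\Psi(y)=-\log\mathbb Ee^{-(1-y)s^*-ys}$. Then

$$\Psi(1)-\Psi(0)=(\theta-\theta^*)V^*-\theta R.\tag{10}$$

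Under the tilt $s^*$, the mean of $r^*$ is $V^*$. By (8), the mean of $r_\sigma$ is at most $V^*$. Hence $\Psi'(0)\le(\theta-\theta^*)V^*$.

Since $\theta,\theta^*\le C$, all tilts along the segment have densities in $[1/C,C]$. By (9), $\Psi''\le-\|s-s^*\|^2/C$. Taylor's formula and (10) give $\|s-s^*\|^2\le C\theta R$.

Also $|\Psi'|\le C\|s-s^*\|$ and $\theta R\le\theta+\rho\le C$. So (10) gives $\gamma|\theta-\theta^*|\le C\sqrt{\theta R}$. Finally,

$$\theta\|r_\sigma-r^*\|\le\|s-s^*\|+|\theta-\theta^*|\le C\sqrt{\theta R}.$$

Since $\sqrt\rho\le\theta\le C$, we obtain (4).

If $V(\sigma)\ge\gamma/2$, apply (4) at a maximizer of $\Phi(\cdot,\sigma)$, which lies in $I(\kappa,\gamma/2)$, to get (5). Otherwise $R_{\rm DRO}(\sigma)\ge\gamma/2$, and (5) is trivial. □

## B Proofs in Section 3

Let $q_\rho(p):=\min\{q:\operatorname{kl}(q\|p)\le\rho\}$, where $\operatorname{kl}$ is the Bernoulli divergence. By data processing, $q_\rho(p)$ is the worst-case probability of an event with nominal probability $p$. Joint convexity of $\operatorname{kl}$ makes $q_\rho$ convex, and $q_\rho(0)=0$.

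### B.1 Proof of Theorem 2(i)

The contexts with $u>0$ have positive probability. At such a context $G(b(\tau))>0$, so $b(\tau)$ is interior and $\tau=G'(b(\tau))(v-b(\tau))^2$. Hence $b(\cdot)$ is strictly decreasing.

For $\lambda\le\tau'<\tau\le u$, optimality of $b(\tau')$ forces $G(b(\tau'))>G(b(\tau))$. On $(b(\tau),b(\tau')]$ we have $\bar g\in[\tau',\tau]$. The law of $r^*(x,\cdot)$ therefore has a nondegenerate interval in its support. So $r^*(x,\cdot)$ has positive $L_2(P)$ distance $d(x)$ from the functions with at most two values. By (5), $V^*-V^{\det}\ge\sqrt\rho\,\mathbb E_Q d(x)^2/C>0$. □

### B.2 Proof of Theorem 2(ii)

**Upper Bound.** Let $Y=(v(x)-m)_+$ and $p(y)=\mathbb P_J(Y\ge y)$. The policy that bids $(v-y)_+$ earns $y$ on $\{Y\ge y\}$. Thus $q:=q_\rho(p(y))\le\delta/y$.

Let $\mathsf h$ be the binary entropy. The inequality $\operatorname{kl}(q\|p(y))\le\rho$ implies $(1-q)\log\frac1{1-p(y)}\le\rho+\mathsf h(q)$. For $y\ge e\delta$ it follows that

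$$1-e^\rho(1-p(y))\le\log\frac1{1-p(y)}-\rho\le\frac{\rho q+\mathsf h(q)}{1-q}\le\frac\delta y\Big(\log\frac y\delta+C_\rho\Big),$$

where $C_\rho$ depends only on $\rho$.

Let $J'$ be $J$ conditioned on the lowest $e^{-\rho}$ fraction of $Y$, splitting an atom proportionally if necessary. Its density is at most $e^\rho$, so it lies in the KL ball. Moreover, $J'(Y\ge y)=[1-e^\rho(1-p(y))]_+$. Every reward is at most $Y$, so

$$V^*\le\mathbb E_{J'}Y\le e\delta+\int_{e\delta}^1\frac\delta y\Big(\log\frac y\delta+C_\rho\Big)dy\le\frac\delta2\log^2\frac1\delta+O\Big(\delta\log\frac1\delta\Big).$$

**A Matching Market.** Fix $\eta\in(0,1/4)$ and let $\delta\downarrow0$. Put $\ell=\log(1/\delta)$, $p=1-e^{-\rho}$, and $a_j=\delta^{-\eta}(1+\eta)^j$. Let $L$ be the largest index with $a_L\le\delta^{\eta-1}$, so that $L\sim(1-2\eta)\ell/\log(1+\eta)$. Set $v_0=0$, and for $1\le j\le L$ set

$$v_j=\frac jL,\qquad h_j=Le^{-\rho}\delta\,(a_j-a_{j-1}),\qquad d_j=\frac1{a_j}\log\frac p{2h_j}.$$

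Then $\sum_jh_j\le L\delta^\eta=o(1)$ and $0<d_j=O(\ell\delta^\eta)<1/L$.

Let the value be uniform on $v_1,\dots,v_L$. Let $P$ have mass $h_j$ at $v_j-d_j$, an atom at zero, and its remaining mass at one. Choose the atom at zero so that the numbers $p_j:=G(v_{j-1})$ average to $p$. Then $p_j=p+o(1)\ge p/2$.

**Deterministic Policies.** At value $v_j$, any single bid has

$$\mathbb E[1-e^{-\theta r}]\le\max\{p_j,\ (p_j+h_j)(1-e^{-\theta d_j})\}.$$

If $\theta\le a_j$, then $e^{-\theta d_j}\ge2h_j/p$, and the maximum is $p_j$. Otherwise it is at most $p_j+h_j$. Averaging over $j$ and telescoping gives $\mathbb Ee^{-\theta r}\ge e^{-\rho}(1-\min\{\delta\theta,\delta^\eta\})$. Lemma 1 yields $V^{\det}\le\delta/(1-\delta^\eta)$.

**A Randomized Policy.** At value $v_j$, bid $v_{j-1}$ with probability $\eta$ and $v_j-d_j$ otherwise. The reward is at least $\eta/L$ on $\{m\le v_{j-1}\}$. It equals $(1-\eta)d_j$ at $m=v_j-d_j$.

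Take $\theta=\delta^{-\eta/2}$. Then $e^{-\theta\eta/L}=o(\delta)$ and $\max_j\theta d_j=o(1)$. Hence

$$\Phi(\theta,\sigma)\ge(1-\eta-o(1))\frac{e^\rho}L\sum_jh_jd_j-o(\delta)=(1-\eta-o(1))\frac{\eta\delta}{1+\eta}\sum_j\log\frac p{2h_j}-o(\delta).$$

Up to $O(\log\ell)$, the summands form an arithmetic progression from $(1-\eta)\ell$ to $\eta\ell$. Their sum is $(1+o(1))L\ell/2$. Using $\log(1+\eta)\le\eta$, we get

$$V^*\ge\Big(\frac{(1-\eta)(1-2\eta)}{1+\eta}-o(1)\Big)\frac{\delta\ell^2}2 .$$

Rescale $\delta$ by a factor $1-o(1)$ so that $V^{\det}\le\delta$, and then let $\eta\downarrow0$. □

## C Proofs in Section 4

### C.1 Auxiliary Lemmas

Write $\psi=\psi_\rho$. Since $\rho\le C$,

$$\psi(an)\le a^{-2/3}\psi(n)\quad(0<a\le1),\qquad\min\{1,n^{-2/3}\}\le C\psi(n).\tag{11}$$

A binomial variable $N$ with mean $\nu$ satisfies $\mathbb P(N\le\nu/2)\le4/\nu$. Therefore $\mathbb E\psi(N)\le C\psi(\nu)$.

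We also use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [21]. An empirical CDF from $n$ i.i.d. draws satisfies $\mathbb P(\|F_n-F\|_\infty>z)\le2e^{-2nz^2}$, so $\mathbb E\|F_n-F\|_\infty^2\le1/n$.

Let $\mathcal M$ be the class of nonincreasing functions from $[0,1]$ to $[0,1]$. Integrating over level sets gives $\sup_{f\in\mathcal M}|(P_n-P)f|\le\|F_n-F\|_\infty$. The next estimate is a version of the standard bound for monotone classes [16]. We include a direct proof.

**Lemma 4.** *For any law $P$ on $[0,1]$, any fixed $\varphi\in\mathcal M$, and any $\mu>0$,*

$$\mathbb E\sup_{f\in\mathcal M}\Big\{|(P_n-P)(f-\varphi)|-\mu\|f-\varphi\|^2_{L_2(P)}\Big\}\le C\min\{n^{-1/2},\mu^{-1/3}n^{-2/3}\}.$$

*Proof.* DKW gives the first bound, which suffices if $\mu^2n<1$. Otherwise let $k=\lceil(\mu^2n)^{1/3}\rceil$. By the quantile transform, we may assume that $P$ is uniform.

Divide $[0,1]$ into $k$ equal cells. Let $B_j$ be the supremum of $|(P_n-P)(I)|$ over subintervals $I$ of cell $j$. Applying DKW conditionally on the cell count, and adding the variance of that count, gives $\mathbb EB_j^2\le C/(nk)$.

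Let $f_j$ and $\varphi_j$ be the cell averages, extended by $1$ at $j=0$ and by $0$ at $j=k+1$. Put $d_j=f_j-\varphi_j$, so that $\sum_jd_j^2\le k\|f-\varphi\|^2$. The oscillation of $f$ on cell $j$ is at most $f_{j-1}-f_{j+1}$. Integrating over level sets bounds the empirical error of $f-f_j$ on that cell by $B_j(f_{j-1}-f_{j+1})$. The same holds for $\varphi$. Thus

$$|(P_n-P)(f-\varphi)|\le\sum_jB_j\big(|d_{j-1}|+|d_j|+|d_{j+1}|\big)+2\sum_jB_j(\varphi_{j-1}-\varphi_{j+1}).$$

By Cauchy–Schwarz, the first sum is at most $\mu\|f-\varphi\|^2+\frac{9k}{4\mu}\sum_jB_j^2$. The weights in the second sum are deterministic and total at most two. The expectation in the lemma is therefore at most $C[k/(\mu n)+(nk)^{-1/2}]$, as required. □

### C.2 Proof of Lemma 3

Let $P_x$ be the law of $\max\{m,c(x)\}$, and let $\hat Q$ be the empirical context law of $S_3$. Consider the joint laws

$$K=Q\otimes P_x,\qquad\tilde K=Q\otimes\hat P_x,\qquad\hat K=\hat Q\otimes\hat P_x,$$

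with dual objectives $\Phi,\tilde\Phi,\hat\Phi$.

If $\mathcal L(c)>\gamma/2$, the claim is trivial. Otherwise $K$ satisfies Assumptions 1 and 2 with $(\kappa,\gamma/2)$. Let $(\theta^*,\sigma^*)$ be its optimizer. Rewards are nonincreasing in $m$, so every policy is worth at least as much under $J$ as under $K$. Hence

$$R_{\rm DRO}(\hat\sigma)\le\mathcal L(c)+R,\qquad R:=\Phi(\theta^*,\sigma^*)-\Phi(\hat\theta,\hat\sigma).$$

Put $\bar\psi=\mathbb E_x\psi(TH(c(x)))\ge\psi(T)$. Let $N_x$ be the sample size in step 2, which is binomial with mean at least $TH(c(x))/5$. Let $e_x$ be the Kolmogorov distance between $\hat P_x$ and $P_x$, and let $\bar e=\mathbb E_xe_x$. Given the logged bids, $\hat P_x$ comes from $N_x$ i.i.d. draws from $P_x$. By DKW and (11), $\mathbb E\bar e^2\le C\bar\psi$.

**Reformulation of the Dual Objective.** Let $f_{\theta,\sigma}=(1-e^{-\theta r_\sigma})/\theta$. At each context this function lies in $\mathcal M$. It is 1-Lipschitz in $r_\sigma$ and in $\theta$. Write $f^*$ and $\hat f$ for its values at $(\theta^*,\sigma^*)$ and $(\hat\theta,\hat\sigma)$. We have

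$$\Phi(\theta,\sigma)=\Gamma(\theta,Kf_{\theta,\sigma})-\frac\rho\theta,\qquad\Gamma(\theta,a):=\int_0^a\frac{dy}{1-\theta y},$$

and likewise for $\tilde K$ and $\hat K$.

Let $\mathcal E$ be the event that $\tilde K$ and $\hat K$ each give $\{m\ge v\}$ mass at least $\kappa/2$, and that $|(\hat K-K)f^*|\le\kappa\gamma/8$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le C(\mathbb E\bar e^2+1/T)\le C\bar\psi$. Since $R_{\rm DRO}\le1$, it suffices to work on $\mathcal E$.

On this event all denominators in $\Gamma$ are at least $\kappa/2$, so $\hat\Phi(\theta^*,\sigma^*)\ge\gamma/4$. Lemma 2 for $\hat K$ shows that the maximizer $\hat\theta$ exists and lies in $I:=I(\kappa/2,\gamma/4)$. Put $d=\|\hat f-f^*\|_{L_2(K)}\le1$ and $\Delta=|\hat\theta-\theta^*|$. Then (4) for $K$ gives

$$\sqrt\rho\,d^2+\Delta^2\le CR.\tag{12}$$

We need one estimate for increments of $\Gamma$. An increment $\Gamma_i:=\Gamma(\theta_i,a_i+z_i)-\Gamma(\theta_i,a_i)$ equals $z_i\int_0^1[1-\theta_i(a_i+yz_i)]^{-1}dy$. On $\mathcal E$, for $\theta_i\in I$ and the arguments used below, it follows that

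$$|\Gamma_1-\Gamma_0|\le C|z_1-z_0|+C|z_0|\big(|\theta_1-\theta_0|+|a_1-a_0|\big).\tag{13}$$

**Decomposition.** The policy $\hat\sigma_{\theta^*}$ maximizes $\tilde\Phi(\theta^*,\cdot)$, and $\hat\theta$ maximizes $\hat\Phi(\theta,\hat\sigma_\theta)$. Therefore

$$R\le\underbrace{(\tilde\Phi-\Phi)(\hat\theta,\hat\sigma)-(\tilde\Phi-\Phi)(\theta^*,\sigma^*)}_{\rm(a)}+\underbrace{(\hat\Phi-\tilde\Phi)(\hat\theta,\hat\sigma)-(\hat\Phi-\tilde\Phi)(\theta^*,\hat\sigma_{\theta^*})}_{\rm(b)}.$$

**Term (a).** By (13),

$${\rm(a)}\le C|(\tilde K-K)(\hat f-f^*)|+C\bar e\,(d+\Delta).$$

**Term (b).** The function $a_\theta(x):=\hat D_x(\theta)/\theta=\max_\sigma\hat P_xf_{\theta,\sigma}$ lies in $[0,1]$ and is 1-Lipschitz in $\theta$. Set $X(\theta)=(\hat Q-Q)a_\theta$ and $\zeta^2=\int_IX'(\theta)^2d\theta$. The rounds in $S_3$ are independent of $a_\theta$, so $\mathbb EX(\theta^*)^2+\mathbb E\zeta^2\le C/T$. By (13) and Cauchy–Schwarz,

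$${\rm(b)}\le C\zeta\sqrt\Delta+C|X(\theta^*)|\Delta .$$

**Combining the Bounds.** Write $R\le2[{\rm(a)}+{\rm(b)}]-R$, apply (12) to the last term, and maximize over $\Delta$. With $\mu=\sqrt\rho/C'$ for a sufficiently large $C'=C'(\kappa,\gamma)$, we get

$$\frac RC\le\big[|(\tilde K-K)(\hat f-f^*)|-\mu d^2\big]_++\big[\bar ed-\mu d^2\big]_++\bar e^2+X(\theta^*)^2+\zeta^{4/3}.$$

The first term is at most the $Q$-average of the supremum in Lemma 4, taken for $P_x$ and $\varphi=f^*(x,\cdot)$. Its expectation is at most $C\,\mathbb E_x\mathbb E\psi(N_x)\le C\bar\psi$.

The second term is at most $\mathbb E_x\min\{e_x,e_x^2/\mu\}$. Given $N_x$, the integrand has mean at most $\min\{1,N_x^{-1/2},(\mu N_x)^{-1}\}$. This is at most $C\psi(N_x)$, because $\min\{a,b\}\le a^{2/3}b^{1/3}$.

The remaining terms have total expectation at most $C(\bar\psi+T^{-2/3})\le C\bar\psi$. □

### C.3 Proof of Theorem 4

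Let $x\in\{0,1\}$, $Q(\{0\})=\varepsilon_0$, $v\equiv1$, and $\pi_0(x)=x$. A round reveals $m$ if $x=0$ and nothing otherwise. The logs under $P$ and $P'$ therefore have KL divergence at most $n\chi^2(P\|P')$. If this is at most $1/2$, Pinsker's inequality bounds their total variation distance by $1/2$. Every test between them then has average error at least $1/4$.

Every $P$ below has $P(\{1\})\ge\kappa$ and $G(1/2)\ge1-2\kappa$. Taking $\theta=2\log(1/\kappa)$ shows that the bid $1/2$ has robust value at least

$$\frac{\log(1/(3\kappa))-\rho_0}{2\log(1/\kappa)}=\frac14 .$$

Thus Assumptions 1 and 2 hold. The constants $c_0,c_1,c_2>0$ below depend only on $\rho_0$.

**Part (ii).** Write $q=q_\rho$, and choose $p_0$ with $q(p_0)=q(1-\kappa)/2$. This number is the value of bidding $1/2$ when $G(1/2)=1-\kappa$, so $p_0\ge q(p_0)\ge1/4$. By convexity, $q$ has slope at most $1/\kappa$ on $[0,1-\kappa]$. Hence $1-\kappa-p_0\ge\kappa/4$.

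Let $a=c_1/\sqrt n$. Let $P_\pm$ put mass $p_\pm=(1\pm a)p_0$ at zero, mass $\kappa$ at one, and the rest at $1/2$. For small $c_1$, $n\chi^2(P_+\|P_-)\le1/2$.

A constant bid below $1/2$ is worth at most $q(p_\pm)$, and any other constant bid at most $q(p_0)$. The bids $0$ and $1/2$ attain these values. Convexity gives $q(p_+)\ge(1+a)q(p_0)$ and $q(p_-)\le(1-a)q(p_0)$. So for every constant bid, the gaps to $V^{\det}$ under $P_+$ and $P_-$ sum to at least $a/4$.

The same holds for every deterministic policy, because the adversary may spend radius $\rho$ conditionally at each context. The total variation bound then makes one of the two expected gaps at least $a/16$.

**Part (i), Small Radius.** At $\rho=0$ the value is linear in $\sigma$, so the preceding argument covers randomized policies. It gives a nominal gap of at least $c_2/\sqrt n$. By Pinsker's inequality, the robust value of any policy lies at most $\sqrt\rho$ below its nominal value. The same two instances therefore give a robust gap of at least $c_2/\sqrt n-\sqrt\rho$. This proves (i) when $\rho n\le c_2^2/4$.

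**Part (i), Remaining Radii.** We use Assouad's method [22]. Let $k=\lceil(\rho n)^{1/3}\rceil$, $u=(1-\kappa)/2$, and $a=c_0\sqrt\rho/k$, where $c_0\le\min\{1/2,\kappa/\sqrt{\rho_0}\}$. Divide $(1,2]$ into $k$ equal blocks, each made of three equal cells.

For $\omega\in\{0,1\}^k$, let $W=1/(1-m)$ have mass $u$ at $1$ and density $g_\omega$ on $(1,2]$. Put the remaining mass at $m=1$. On the three cells of block $j$, the density takes the values

$$u(1-(j-1)a),\qquad u(1-(j-\omega_j)a),\qquad u(1-ja).$$

Since $ka\le\kappa$, we have $1-2\kappa\le G(1/2)\le1-\kappa$. Changing one bit gives $n\chi^2\le Cna^2/k\le Cc_0^2$, which is at most $1/2$ for small $c_0$.

The concave majorant has slope $u$ on $(0,1]$, slope $g_\omega$ on $(1,2]$, and slope zero afterwards. The optimal water level is at most $u(1-ka)$. Otherwise (2) would give $\theta^*\le-2\log(1-ka)\le4ka<\sqrt{8\rho}$, contradicting Lemma 2(ii).

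By Theorem 1(ii), $r^*=\log(g_\omega/\lambda)/\theta^*$ on $(1,2]$. In each block, $r^*$ has a single jump of size at least $a/\theta^*\ge1/(Ck)$. The bit $\omega_j$ determines on which side of the middle cell it lies.

Given $\sigma$, average $r_\sigma$ over $x$ and uniformly over each cell. Estimate $\omega_j$ according to which outer average is closer to the middle one. If the estimate is wrong, some cell average differs from that of $r^*$ by at least a quarter of the jump. By Jensen's inequality, that block contributes at least $1/(Ck^3)$ to $\|r_\sigma-r^*\|^2$.

For uniformly random $\omega$, each bit is wrong with probability at least $1/4$. By (5), the average gap is at least

$$\frac{\sqrt\rho}{Ck^2}\ge\frac1{4C}\min\{\sqrt\rho,\ \rho^{-1/6}n^{-2/3}\}.$$

Since $\rho n>c_2^2/4$, this is at least a constant multiple of $\psi(n)$. □

## D Proofs in Section 5

### D.1 Proof of Theorem 5

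We use the relative Vapnik–Chervonenkis inequalities [23, Theorem 5.1]. For a class of sets with shatter function $\mathbb S$, with probability at least $1-2\delta$, every set $B$ in the class satisfies

$$\max\Big\{\frac{P(B)-P_n(B)}{\sqrt{P(B)}},\ \frac{P_n(B)-P(B)}{\sqrt{P_n(B)}}\Big\}\le2\sqrt{\frac{\log(4\,\mathbb S(2n)/\delta)}n}.$$

Intervals have $\mathbb S(2n)\le4n^2$. Condition on the logged bids, and sort $S_1$ by bid. The competing bids in the first $n$ rounds remain i.i.d. Let $P_n$ be their empirical law. Taking $\delta=1/(2T^2)$ and a union bound shows that, with probability at least $1-1/T$,

$$\big|\sqrt{P_n(B)}-\sqrt{P(B)}\big|\le\sqrt{16\log(3T)/n}\quad\text{for all $n$ and all intervals $B$.}$$

We work on this event. Its complement contributes at most $1/T\le C\psi(T)$.

**Properties of the Floor.** Fix a context. When $b_t\le b$, the variables $y_t$ and $m_t$ agree on membership in $[0,b]$ and in $(b,c]$. Since $\sqrt p+\sqrt{1-p}\le\sqrt2$, the left side of (6) differs by at most the threshold in (6) from

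$$S(b,c):=\sqrt{(1-p)G(b)}-\sqrt{p\,(G(c)-G(b))}.$$

Now $S(b,c)>0$ exactly when $(v-b)G(b)>(v-c)G(c)$. Hence $\beta$ is not rejected, and $c(x)\ge\beta(x)$.

Suppose $N(\beta)\ge1$, and put $\eta=128\log(3T)/N(\beta)$. If $c$ is not rejected and $\beta\le b<c$, then $S(b,c)\le\sqrt\eta$. Rearranging and squaring gives

$$G(b)-pG(c)\le2\sqrt{\eta\,p\,(G(c)-G(b))}+\eta .$$

When the left side is positive, $G(c)-G(b)\le(1-p)G(c)$. In either case,

$$G(b)\le pG(c)+2\sqrt{\eta q}+\eta,\qquad q:=p(1-p)G(c).\tag{14}$$

The right side is continuous in $p$ and nondecreasing in $G(c)$. So (14) also holds at the supremum $c=c(x)$, which we now fix.

**Cost of the Floor.** Let $A^c$ and $D^c$ be the quantities (1) and (3) for the floored CDF $G(b)\mathbf 1_{b\ge c}$. Put $u_c=(v-c)G(c)$. If $A(\tau)>A^c(\tau)$, then $\tau<u$ and $b=b(\tau)\in[\beta,c)$, so (14) applies.

If $u_c=0$, then $pG(c)=0$ and $A(\tau)\le G(b)\le\eta$. Otherwise let $z=|\tau/u_c-1|$. There are two cases.

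- For $\tau\ge u_c$, we have $A(\tau)=G(b)-(1+z)pG(c)$ and $A^c(\tau)\ge0$.
- For $\tau<u_c$, we have $A(\tau)=G(b)-(1-z)pG(c)$ and $A^c(\tau)\ge zG(c)$.

In both cases,

$$A(\tau)-A^c(\tau)\le G(b)-pG(c)-zq\le\eta+2\sqrt{\eta q}-zq\le\eta+\eta/z .$$

The measure $\ell\,d\tau/\tau^2$ on $[\ell,\infty)$ has mass one and is dominated by $d\tau/\tau$. Split the integral at $z=1/2$, and use $A\le1$ and $\eta\ge1/T$. By (3), for every $\theta$,

$$D(\theta)-D^c(\theta)\le\sup_{\ell>0}\ \ell\int_\ell^\infty\frac{A-A^c}{\tau^2}\,d\tau\le3\eta+4\int_0^{1/2}\min\Big\{1,\frac{2\eta}z\Big\}dz\le C\eta\log(3T).$$

We also have $0\le D-D^c\le\theta$, including when $N(\beta)=0$.

Evaluate both dual problems at the optimizer $\theta^*\ge\sqrt\rho$ for $J$. Since $1-\mathbb E_xD\ge\kappa$,

$$\mathcal L(c)\le\frac{\mathbb E_x[D(\theta^*)-D^c(\theta^*)]}{\kappa\theta^*}\le C\,\mathbb E_x\min\Big\{1,\frac{\log^2(3T)}{\sqrt\rho\,N(\beta(x))}\Big\}.$$

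**Sub-optimality Bound.** The count $N(\beta(x))$ is binomial with mean at least $n_x/5$. The tail bound in Appendix C.1 allows us to replace it by $n_x$ in expectation, at the cost of a constant factor. Applying Lemma 3 conditionally on $S_1$, with $H(c(x))\ge H(\beta(x))$, proves the first claim.

For the second claim, let $F_\beta$ be the CDF of $\beta(x)$. Then $n_x\ge\varepsilon TF_\beta(\beta(x))$, and $F_\beta(\beta(x))$ stochastically dominates a uniform variable. By (11),

$$\mathbb E_x\psi(n_x)\le\psi(\varepsilon T)\int_0^1y^{-2/3}dy=3\psi(\varepsilon T).$$

Finally, put $a=\log^2(3T)/(\sqrt\rho\,\varepsilon T)\ge1/(CT)$. The other term is at most $\int_0^1\min\{1,a/y\}\,dy\le Ca\log(3T)$. □
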